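# A Short Proof of the Limit Theorem for Risk Ratios of Shrinkage Estimators of a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_n$ be independent, with $\|\theta\|^2/(p\sigma^2)\to c<\infty$. Hamdaoui and Mezouar (2017) gave a convergence condition and a moment condition on $\psi$ for the risk ratio of $(1-\psi S^2/\|X\|^2)X$ to $X$ to tend to $c/(1+c)$ as $n,p\to\infty$. We prove their theorem in two short steps, using the law of large numbers and Hölder's inequality. The convergence condition is understood as $(n+2)\psi/(p-2)\to1$ in probability as $n,p\to\infty$. Under the moment condition this is also necessary, so no weaker reading gives the simultaneous limit. If the convergence is assumed only for each fixed $n$, the conclusion holds as an iterated limit.

**Keywords:** James-Stein estimator, quadratic risk, risk ratio, shrinkage estimator, uniform integrability

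## Introduction

Shrinking a normal observation towards the origin can lower its quadratic risk in every dimension $p\ge3$ (Stein 1956; James and Stein 1961). The size of the gain in high dimension is measured by the limit of a risk ratio.

We observe independent variables $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_n$, where $\sigma^2$ is unknown. An estimator $\delta$ of $\theta$ has risk
$$R(\delta,\theta)=E\|\delta-\theta\|^2,$$
and the maximum likelihood estimator $X$ has risk $p\sigma^2$. Throughout the paper we assume that
$$\lim_{p\to\infty}\frac{\|\theta\|^2}{p\sigma^2}=c\in[0,\infty),\tag{1.1}$$
and we consider the estimators
$$\delta=\left(1-\psi(S^2,\|X\|^2)\frac{S^2}{\|X\|^2}\right)X,\tag{1.2}$$
where the measurable function $\psi$ may depend on $n$ and $p$. The choice $\psi=(p-2)/(n+2)$ gives the James-Stein estimator.

For known variance, Casella and Hwang (1982) found the limiting risk ratio $c/(1+c)$ for the James-Stein estimator and its positive part. Benmansour and Hamdaoui (2011) obtained the same limit for unknown variance, as $n,p\to\infty$. Hamdaoui and Benmansour (2015) showed that this value is an asymptotic lower bound for the class (1.2). Related classes are studied by Benkhaled and Hamdaoui (2022).

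The main theorem of Hamdaoui and Mezouar (2017, Theorem 3.1) states, for $p\ge5$ and $c>0$, that the risk ratio of (1.2) tends to $c/(1+c)$ under the two conditions
$$\frac{\psi}{p-2}\ \text{ converges in probability to }\ \frac1{n+2}\quad\text{as }p\to\infty,\tag{1.3}$$
$$\frac{|\psi|}{p-2}\le g(S^2)\ \text{ a.s.},\qquad E\big[g(S^2)^{2(1+\gamma)}\big]=O\big(n^{-2(1+\gamma)}\big)\ \text{ for some }\gamma>0.\tag{1.4}$$
Since $n$ also tends to infinity, the target in (1.3) moves, and the condition needs an interpretation. We take it to mean that the quotient of the two sides tends to $1$ in probability as $n,p\to\infty$. Under (1.4), the conclusion of the theorem implies this property (Corollary 3.4). Our version therefore contains every reading of (1.3) for which the simultaneous limit holds.

The original proof, which is the only one we know, compares $\delta$ with the James-Stein estimator. It relies on the limiting risk of that estimator, the general lower bound, Poisson mixture formulas for non-central chi-square moments and Stirling's formula, and it splits the risk difference into four terms. The proof below needs none of this. We show that the normalized *loss* converges in probability and has a bounded moment of order greater than one.

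The ingredients are classical. The first step is the high-dimensional geometry of Stein (1956), explained for known variance by Beran (2010) and by Brown and Zhao (2012). The second is the usual uniform integrability argument. Hamdaoui and Mezouar also exploit (1.4) through Hölder's inequality. Our contribution is to apply these tools directly to the loss of (1.2), which also yields the converse.

The next section records two elementary facts. We then prove the theorem, and afterwards treat its converse and the other readings of (1.3).

## Preliminaries

For a real random variable $V$ and $1\le s<\infty$, write $[V]_s=(E|V|^s)^{1/s}$. The notation $n,p\to\infty$ means $\min(n,p)\to\infty$, with no relation between $n$ and $p$.

### Lemma 2.1

*Let $Q_k\sim\chi^2_k/k$. Then $Q_k\to1$ in probability. For each $s$, $[Q_k]_s$ is bounded over all $k\ge1$, and $[1/Q_k]_s$ is bounded over all sufficiently large $k$.*

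**Proof:** The variable $Q_k$ has mean $1$ and variance $2/k$. For an integer $m\ge s$, the gamma integral gives
$$EQ_k^m=\prod_{i=0}^{m-1}\Big(1+\frac{2i}k\Big),\qquad EQ_k^{-m}=\prod_{i=1}^{m}\Big(1-\frac{2i}k\Big)^{-1},$$
the second formula being valid for $k>2m$. Both products are non-increasing in $k$. ∎

### Lemma 2.2

*If $V_j$ tends in probability to a constant $v$, and $[V_j]_s$ is bounded for some $s>1$, then $EV_j\to v$.*

**Proof:** For every $\varepsilon>0$, Hölder's inequality gives
$$E|V_j-v|\le\varepsilon+[V_j-v]_s\,P(|V_j-v|>\varepsilon)^{1-1/s},$$
and the last term tends to $0$. ∎

## Main Results

### Limit of the Risk Ratio

Put
$$W=\frac{n+2}{p-2}\,\psi(S^2,\|X\|^2),$$
and consider the conditions:

- **(H1)** $W\to1$ in probability as $n,p\to\infty$.
- **(H2)** There are constants $q>2$, $M$ and $n_0$ such that $[W]_q\le M$ whenever $n,p\ge n_0$.

Condition (H1) is (1.3), read as in the Introduction. Condition (1.4) implies (H2) with $q=2(1+\gamma)$, because $|W|\le(n+2)g(S^2)$.

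### Theorem 3.1

*Let $\delta$ be given by (1.2). Under (1.1), (H1) and (H2),*
$$\lim_{n,p\to\infty}\frac{R(\delta,\theta)}{R(X,\theta)}=\frac c{1+c}.$$

**Proof:** Set
$$Y=\frac X{\sigma\sqrt p},\qquad Z=\frac{X-\theta}{\sigma\sqrt p},\qquad T=\frac{S^2}{(n+2)\sigma^2},\qquad U=\frac{\psi S^2}{p\sigma^2}=\frac{p-2}p\,WT.$$
The risk ratio equals $E\ell$, where
$$\ell=\frac{\|\delta-\theta\|^2}{p\sigma^2}=\left\|Z-\frac{U\,Y}{\|Y\|^2}\right\|^2=\|Z\|^2+\frac{U^2-2U\langle Y,Z\rangle}{\|Y\|^2}.\tag{3.1}$$

*Step 1: the loss converges in probability.* Write $Y=\mu+Z$ with $\mu=\theta/(\sigma\sqrt p)$. We have $\|\mu\|^2\to c$, $\|Z\|^2\sim\chi^2_p/p$ and $\langle\mu,Z\rangle\sim N(0,\|\mu\|^2/p)$. Hence, in probability as $p\to\infty$,
$$\|Z\|^2\to1,\qquad\langle Y,Z\rangle\to1,\qquad\|Y\|^2\to1+c.\tag{3.2}$$
By (H1) and Lemma 2.1, $U\to1$ in probability as $n,p\to\infty$. So (3.1) gives
$$\ell\to1-\frac1{1+c}=\frac c{1+c}\quad\text{in probability.}$$

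*Step 2: the loss has a bounded moment of order greater than one.* The projection of $Y$ on a $(p-1)$-dimensional subspace orthogonal to $\theta$ has squared length distributed as $\chi^2_{p-1}/p$, and it is no longer than $Y$. By Lemma 2.1, each of $\|Z\|$, $T$ and $1/\|Y\|$ therefore has bounded moments of any given order, for all $n$ and all large $p$.

By (3.1) and the triangle inequality, $\sqrt\ell\le\|Z\|+|W|\,T/\|Y\|$. Fix $r\in(2,q)$ and define $s$ by $1/r=1/q+2/s$. Hölder's inequality and (H2) give
$$\big[\sqrt\ell\,\big]_r\le\big[\|Z\|\big]_r+[W]_q\,[T]_s\,\big[1/\|Y\|\big]_s=O(1)\tag{3.3}$$
for $n\ge n_0$ and large $p$. Thus $[\ell]_{r/2}$ is bounded and $r/2>1$. By Lemma 2.2, $E\ell\to c/(1+c)$. ∎

### Example 3.2

The James-Stein estimator, its positive part, and the estimator in Example 3.2 of Hamdaoui and Mezouar (2017) correspond respectively to
$$W=1,\qquad W=\min\left(1,\frac{p\,\|Y\|^2}{(p-2)T}\right),\qquad W=\frac{\|X\|^2}{\|X\|^2+1}.$$
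In each case $0\le W\le1$, and $W\to1$ in probability by (3.2) and Lemma 2.1. All three risk ratios tend to $c/(1+c)$.

### Role of the Convergence Condition

The remaining results are not needed for Theorem 3.1. They show that nothing was lost in reading (1.3) as (H1). We keep the notation of the preceding proof.

### Proposition 3.3

*Assume only (1.1) and (H2). Then, as $p\to\infty$ and uniformly in $n\ge n_0$,*
$$\frac{R(\delta,\theta)}{R(X,\theta)}=\frac{c+E(U-1)^2}{1+c}+o(1).\tag{3.4}$$

**Proof:** It suffices to prove (3.4) along an arbitrary sequence $n=n(p)\ge n_0$. Neither (3.2) nor (3.3) uses (H1) or requires $n\to\infty$. Moreover $[U]_r\le[W]_q[T]_s$ is bounded, so $U$ is bounded in probability. By (3.1) and (3.2),
$$\ell-\frac{c+(U-1)^2}{1+c}=\ell-\left(1+\frac{U^2-2U}{1+c}\right)\to0\quad\text{in probability.}$$
This difference has a bounded absolute moment of order $r/2$ for large $p$, and Lemma 2.2 applies. ∎

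### Corollary 3.4

*Assume (1.1) and (H2).*

*(i) The risk ratio tends to $c/(1+c)$ as $n,p\to\infty$ if and only if (H1) holds.*

*(ii) Suppose that, for each fixed $n\ge n_0$, $W\to1$ in probability as $p\to\infty$. Then, for these $n$,*
$$\lim_{p\to\infty}\frac{R(\delta,\theta)}{R(X,\theta)}=\frac{c+\frac2{n+2}}{1+c},\qquad\text{and hence}\qquad\lim_{n\to\infty}\lim_{p\to\infty}\frac{R(\delta,\theta)}{R(X,\theta)}=\frac c{1+c}.$$

**Proof:** (i) Sufficiency is Theorem 3.1. Conversely, if the ratio tends to $c/(1+c)$, then $E(U-1)^2\to0$ by (3.4). Since $T\to1$ in probability, so does $W=pU/((p-2)T)$.

(ii) For fixed $n$, we have $U-T\to0$ in probability, and $[U]_r$ and $[T]_r$ are bounded. Lemma 2.2, applied to $(U-1)^2-(T-1)^2$, gives
$$E(U-1)^2\to E(T-1)^2=\frac{2n+4}{(n+2)^2}=\frac2{n+2}.$$
Now use (3.4). ∎

For the James-Stein estimator, the fixed-$n$ limit in (ii) is due to Benmansour and Hamdaoui (2011).

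### Example 3.5

The simultaneous limit can fail if (1.3) is read only as $\psi/(p-2)-1/(n+2)\to0$, even when this holds uniformly in $n$. Take
$$\psi=\frac{p-2}{n+2}\cdot\frac p{n+p}.$$
Then $|\psi/(p-2)-1/(n+2)|\le1/p$ for all $n$, and (1.4) holds with $g=1/(n+2)$. Along $n=p$, however, $W=1/2$ and $E(U-1)^2\to1/4$. By (3.4), the risk ratio tends to $(c+\frac14)/(1+c)$ along this sequence.

### Remark 3.6

- The original proof also needs the relative scale in (H1). It truncates $(\psi/(p-2)-1/(n+2))^2$ at a level $\varepsilon$, and its bound for the resulting term $\alpha_1(n,p)$ is of order $\varepsilon n^2$.
- The bound in (1.4) must control $|\psi|$, as it does in inequality (3.5) of the original proof. To see this, let $\sigma=1$ and choose an event $A=\{S^2\le t\}$ of probability $1/p$. Put $\psi=-p\|X\|^2/S^2$ on $A$ and $\psi=(p-2)/(n+2)$ elsewhere. Then (H1) holds and $W\le1$. But $\delta=(1+p)X$ on $A$, so the risk ratio is at least $(1+p)^2/p$.

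## Conclusion

The limit $c/(1+c)$ follows from the law of large numbers for the loss, together with one application of Hölder's inequality. No formula for the James-Stein risk and no separate lower bound is required. The argument includes the case $c=0$ and replaces the envelope $g(S^2)$ by the moment bound (H2). Under (1.1) and (H2), the simultaneous limit is attained exactly when $\psi$ is asymptotically equivalent, in probability, to the James-Stein constant $(p-2)/(n+2)$.
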